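# The local complexity of the regularization path of a constrained convex minimization problem is a Lorentzian length

Claude

*Autonomous unpublished manuscript*

## Abstract

Tikhonov regularization with parameter $\alpha=1/t$ turns a constrained convex minimization problem into a curve of solutions $x_t$. We determine, problem by problem and up to absolute constants, the asymptotic number of gradient evaluations and projections needed to approximate this curve on a compact parameter interval. The relevant quantity is the length $\mathcal T$ of the curve $(t,f(x_t),x_t)$ for the Lorentzian form $-dt\,df-\|dx\|^2$. If $\nabla f$ is $L$-Lipschitz and $\alpha\le L$, one explicit gradient-projection scheme attains objective error $\varepsilon$ along the whole curve with at most $(c\mathcal T+o(1))\sqrt{L/\varepsilon}$ calls. Conversely, take any problem in an infinite-dimensional Hilbert space whose gradient is $L/2$-Lipschitz. On any neighborhood of it, however small, every randomized method needs at least a constant multiple of $\mathcal T\sqrt{L/\varepsilon}$ calls as $\varepsilon\to0$. A weighted length plays the same role for errors in norm. We also apply the scheme to the split feasibility problem.

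**MSC:** 90C25; 90C60; 47J06; 65J20

**Keywords:** gradient-projection algorithm; constrained convex minimization; regularization path; local minimax complexity; split feasibility problem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f$ be convex with an $L$-Lipschitz gradient. The regularization method replaces $f$ by $f_\alpha=f+\frac\alpha2\|\cdot\|^2$. We write $t=1/\alpha$ and denote the minimizer of $f_\alpha$ over $C$ by $x_t$. It is the fixed point of the regularized gradient-projection map $P_C(I-\gamma\nabla f_\alpha)$, $\gamma>0$.

Tian [1], following Xu [2], combined these maps with a viscosity term. He obtained an implicit scheme, which defines a continuous curve, and an explicit scheme with the same strong limit. When $C=H$ and the viscosity map is zero, his curve is a reparametrized part of $(x_t)$. These results concern the end of the curve. In applications the parameter is often chosen afterwards, so the curve itself is needed. How much work must an explicit scheme do to follow the implicit curve of a given problem?

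Giesen et al. [3] and Ndiaye et al. [4] estimated the number of grid points needed for such paths. For unconstrained problems, Zhu and Liu [5] obtained the whole path with $O(\varepsilon^{-1}\log\varepsilon^{-1})$ gradient steps or $O(\varepsilon^{-1/2})$ Newton steps. Liu and Grigas [6] and Dong, Grigas and Gupta [7] gave methods that exploit additional smoothness. These works do not identify the number of oracle calls that is necessary near a given problem.

The purpose of this paper is to identify that number. Trajectories of the projected gradient flow satisfy the energy identity $-\frac d{dt}f(u)=\|\dot u\|^2$ [8]. The regularization path satisfies only an inequality, and we integrate the square root of the defect:

$$\mathcal T=\int_a^b\Big(-\frac d{dt}f(x_t)-\|\dot x_t\|^2\Big)^{1/2}dt .$$

We prove that the local minimax cost of the path on $[a,b]\subset[1/L,\infty)$ is of order $\mathcal T\sqrt{L/\varepsilon}$ as $\varepsilon\to0$. One deterministic scheme attains this order at every problem without being told $\mathcal T$. The lower bound assumes that $H$ is infinite-dimensional and that the gradient of the central problem is $L/2$-Lipschitz. It holds on every neighborhood, where both $f$ and $C$ may be perturbed and only Lipschitz continuity of the gradient is required.

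The local minimax viewpoint comes from statistics; see [9] for its use in stochastic optimization. Our inner solver is that of Beck and Teboulle [10]. The lower bound uses the staggered affine functions of Nemirovski and Yudin [11], smoothing by infimal convolution as in [12], and random hidden directions as in [13]. To our knowledge, the invariant $\mathcal T$, the chord estimates behind the scheme, and the construction of hard problems near an arbitrary pair $(f,C)$ are new.

## 2 Preliminaries

Let $\mathcal P_L$ be the set of pairs $P=(f,C)$ in which $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient and $C$ is nonempty, closed and convex. We do not assume that $f$ attains its infimum on $C$. The letter $c$ denotes absolute constants, and $d_C$ is the distance to $C$. For $t>0$, put

$$\Psi_t(x)=tf(x)+\tfrac12\|x\|^2,\qquad \Phi(t)=\Psi_t(x_t),\qquad g_t=\nabla f(x_t),\qquad n_t=-g_t-x_t/t .$$

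Optimality and strong convexity give

$$\langle n_t,x-x_t\rangle\le0,\qquad \Psi_t(x)-\Phi(t)\ge\tfrac12\|x-x_t\|^2,\qquad x\in C.\tag{1}$$

**Lemma 2.1** *Let $x_0=P_C0$. Then*

$$\|x_t-x_0\|\le t\|\nabla f(x_0)\|,\qquad \|x_s-x_t\|\le|s-t|\,\|x_t\|/t .$$

*Hence $x_t,g_t,n_t$ are locally Lipschitz and almost everywhere differentiable. Wherever $\dot x_t$ exists, $\langle n_t,\dot x_t\rangle=0$.*

*Proof* Use (1), the inequality $\langle x_0,x_t-x_0\rangle\ge0$ and the monotonicity of $\nabla f$. They give

$$\|x_t-x_0\|^2\le t\langle\nabla f(x_0),x_0-x_t\rangle,\qquad \|x_s-x_t\|^2\le(s/t-1)\langle x_t,x_s-x_t\rangle .$$

The last assertion holds because $s\mapsto\langle n_t,x_s\rangle$ is maximal at $s=t$. □

**Lemma 2.2** *Given $z$, a number $B\ge\frac12\|z-x_t\|^2$ and $\eta>0$, one can find $z'\in C$ with $\Psi_t(z')-\Phi(t)\le\eta$ using at most $c\sqrt{1+Lt}\,(1+\log_+(B/\eta))$ gradients and projections.*

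*Proof* After $k$ accelerated gradient-projection steps, the error in $\Psi_t$ is at most $2(1+Lt)\|z-x_t\|^2/(k+1)^2$. This is [10, Theorem 4.4], whose proof is valid in Hilbert space. By (1), each restart after $\lceil\sqrt{8(1+Lt)}\rceil$ steps halves the bound $B$. □

For a proper lower semicontinuous convex $G$, let $\operatorname{env}G(x)=\min_p\{G(p)+\frac12\|x-p\|^2\}$, with minimizer $\operatorname{prox}_Gx$.

**Lemma 2.3** ([14, Chapters 12, 14 and 18])

(i) *The function $\operatorname{env}G$ is convex, with the $1$-Lipschitz gradient $I-\operatorname{prox}_G$.*

(ii) *If $f$ is convex with a $\frac12$-Lipschitz gradient, then*

$$f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2 .$$

*Moreover, $f=\operatorname{env}F$, where $F=(f^*-\frac12\|\cdot\|^2)^*$ is convex with a $1$-Lipschitz gradient. The tangent of $F$ at $x-\nabla f(x)$ is*

$$p\mapsto f(x)+\tfrac12\|\nabla f(x)\|^2+\langle\nabla f(x),p-x\rangle .$$

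**Definition 2.1** The neighborhood $\mathcal U_\delta(P)$ consists of all $(\tilde f,\tilde C)\in\mathcal P_L$ such that $|\tilde f-f|\le\delta$ and $|d_{\tilde C}-d_C|\le\delta$ on the ball $\|x\|\le1/\delta$.

**Lemma 2.4** *Fix $t>0$. As $\delta\to0$, uniformly on $\mathcal U_\delta(P)$, the vector $\nabla\tilde f(P_{\tilde C}0)$ stays bounded, $\tilde x_t\to x_t$ and $\tilde f(\tilde x_t)\to f(x_t)$.*

*Proof* On each fixed ball the convex functions $\tilde f$ are uniformly bounded for small $\delta$, and hence so are their gradients. Since $\|P_{\tilde C}0\|=d_{\tilde C}(0)$, Lemma 2.1 bounds $\tilde x_t$. Thus $y=P_C\tilde x_t$ is within $\delta$ of $\tilde x_t$, and

$$\Psi_t(y)\le\tilde\Psi_t(\tilde x_t)+O(\delta)\le\tilde\Psi_t(P_{\tilde C}x_t)+O(\delta)\le\Phi(t)+O(\delta).$$

Now apply (1). □

## 3 Main results

Fix $1/L\le a<b<\infty$ and a continuous function $\omega:(0,\infty)\to(0,\infty)$. The task is to produce points $\hat x_t\in C$ such that

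$$\Psi_t(\hat x_t)-\Phi(t)\le\varepsilon\,\omega(t)\qquad\text{for all }t\in[a,b].\tag{2}$$

The choice $\omega(t)=t$ asks for error $\varepsilon$ in $f_\alpha$. The choice $\omega=\frac12$ gives error $\sqrt\varepsilon$ in norm.

A *call* returns either $(f(x),\nabla f(x))$ or $P_Cx$ at a chosen point $x$. A deterministic method chooses its calls and its output as arbitrary functions of earlier answers. A randomized method is a random choice of a deterministic one. For a class $\mathcal U$, let $N_\varepsilon(\mathcal U)$ be the least $N$ such that some randomized method with at most $N$ calls achieves (2) with probability at least $\frac12$ on every problem in $\mathcal U$.

Define

$$v(t)^2=-\frac d{dt}f(x_t)-\|\dot x_t\|^2,\qquad \Omega(t)=\sqrt{\frac{Lt}{\omega(t)}},\qquad \Lambda(P)=\int_a^b\Omega(t)v(t)\,dt .$$

Proposition 3.1 shows that $v^2\ge0$. For $\omega(t)=t$ we have $\Lambda=\sqrt L\,\mathcal T$.

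**Theorem 3.1** *Let $H$ be infinite-dimensional and let $P\in\mathcal P_{L/2}$. Then*

$$10^{-5}\Lambda(P)\le\lim_{\delta\to0}\liminf_{\varepsilon\to0}\sqrt\varepsilon\,N_\varepsilon(\mathcal U_\delta(P))\le\lim_{\delta\to0}\limsup_{\varepsilon\to0}\sqrt\varepsilon\,N_\varepsilon(\mathcal U_\delta(P))\le c\Lambda(P).$$

*The upper bound is attained by one deterministic scheme that does not depend on $P$ or $\delta$.*

This follows from Theorems 3.2 and 3.3 below.

### 3.1 Geometry of the implicit curve

For $J=[s,t]\subset(0,\infty)$, set

$$\tau(J)^2=(t-s)\big(f(x_s)-f(x_t)\big)-\|x_t-x_s\|^2 .$$

This is the squared Lorentzian separation of the two ends of the lifted curve. For arbitrary $s,t>0$, we also use the nonnegative quantities

$$D_f(s,t)=f(x_s)-f(x_t)-\langle g_t,x_s-x_t\rangle,\qquad D_C(s,t)=\langle n_t,x_t-x_s\rangle .$$

**Proposition 3.1**

(i) *Let $x$ and $g$ be differentiable at $t$. Put $v_f^2=t\langle\dot g_t,\dot x_t\rangle$ and $v_C^2=t\langle\dot n_t,\dot x_t\rangle$. Both are nonnegative, and*

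$$v^2=\langle\dot x_t,x_t/t-\dot x_t\rangle=v_f^2+v_C^2 .\tag{3}$$

*For $\star\in\{f,C\}$, both $D_\star(s,t)$ and $D_\star(t,s)$ equal $\big(v_\star(t)^2/(2t)+o(1)\big)(s-t)^2$ as $s\to t$.*

(ii) *We have $\tau(J)^2\ge(\int_Jv)^2$. If the intervals $J_k\subset J$ have disjoint interiors, then*

$$\sum_k\frac{\tau(J_k)^2}{|J_k|}\le\frac{\tau(J)^2}{|J|},\qquad \sum_k\tau(J_k)\le\tau(J).\tag{4}$$

*Proof* (i) Lemma 2.1 gives $\frac d{dt}f(x_t)=-\langle x_t,\dot x_t\rangle/t$. Differentiating $g_t+n_t=-x_t/t$ then gives (3).

Let $m=g$ if $\star=f$, and $m=n$ if $\star=C$. Using $\langle n_r,\dot x_r\rangle=0$ in the second case, we have

$$D_\star(s,t)=\int_t^s\langle m_r-m_t,\dot x_r\rangle\,dr .$$

Here $m_r-m_t=(r-t)\dot m_t+o(r-t)$, the velocity $\dot x_r$ is locally bounded, and

$$\int_t^s(r-t)\dot x_r\,dr=\int_t^s(x_s-x_r)\,dr=\tfrac12(s-t)^2\dot x_t+o((s-t)^2).$$

This proves the expansion of $D_\star(s,t)$, and hence $v_\star^2\ge0$. The other expansion follows from $D_\star(s,t)+D_\star(t,s)=\langle m_s-m_t,x_s-x_t\rangle$.

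(ii) By the Cauchy–Schwarz inequality,

$$\frac{\tau(J)^2}{|J|}=\int_Jv^2+\int_J\|\dot x\|^2-\frac1{|J|}\Big\|\int_J\dot x\Big\|^2\ge\int_Jv^2 .$$

The first two terms are additive in $J$, and $\|\int_J\dot x\|^2/|J|$ is subadditive. This gives the first inequality in (4). The remaining assertions follow by Cauchy–Schwarz. □

A *chord* on $J$ is determined by two points of $C$, attached to the ends of $J$. Let $y(r)$ interpolate these points affinely, and let $\varphi(r)$ interpolate their $f$-values affinely. Put

$$U(r)=r\varphi(r)+\tfrac12\|y(r)\|^2,\qquad \Delta(r)=U(r)-\Phi(r).$$

By convexity, $\Delta(r)\ge\Psi_r(y(r))-\Phi(r)\ge0$ on $J$. For an interval $I$, let $kI$ be the concentric interval of length $k|I|$.

**Proposition 3.2** *Let $9I\subset(0,\infty)$, and consider a chord on $5I$.*

(i) *On $3I$, the function $\Delta$ is at most five times its larger value at the two ends of $3I$.*

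(ii) *If the points $z_\pm$ attached to the ends $s_\pm$ of $5I$ satisfy $\Psi_{s_\pm}(z_\pm)-\Phi(s_\pm)\le\eta$, then $\Delta\le6\eta+12\tau(9I)^2$ on $5I$.*

*Proof* First take any chord on any interval $J$. For $x\in C$ and $r_0\in J$, put $\xi=x-y(r_0)$ and

$$k(r)=r\big(f(x)-\varphi(r_0)\big)+\langle y(r),\xi\rangle+\tfrac12\|\xi\|^2 .$$

The function $k$ is affine, and $k(r_0)=\Psi_{r_0}(x)-U(r_0)$.

Suppose that $r\in J$ is at distance at least $\rho|J|$ from both ends, where $0<\rho<1$. Then $r=\rho r_0+(1-\rho)r'$ for some $r'\in J$. The point $y(r)+\rho\xi=\rho x+(1-\rho)y(r')$ lies in $C$, and its $f$-value is at most $\varphi(r)+\rho(f(x)-\varphi(r_0))$. Hence $\Phi(r)\le U(r)+\rho k(r)$, that is,

$$k(r)\ge-\Delta(r)/\rho .\tag{5}$$

(i) For $r_0\in3I$ take $x=x_{r_0}$, so that $k(r_0)=-\Delta(r_0)$. Apply (5) with $\rho=\frac15$ at both ends of $3I$, and use that $k$ is affine.

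(ii) Write $9I=[s,t]$. We mark with bars the chord on $9I$ that joins $x_s$ to $x_t$. For $r=(1-\theta)s+\theta t$, inequality (1) gives

$$\Phi(r)\ge(1-\theta)\Phi(s)+\theta\Phi(t)+\tfrac12\theta(1-\theta)\|x_t-x_s\|^2 .$$

Direct expansion shows that $\bar U(r)$ equals the right side plus $\theta(1-\theta)\tau(9I)^2$. Thus $0\le\bar\Delta\le\Theta:=\tau(9I)^2/4$.

Form the functions $k_\pm$ for the barred chord, with $x=z_\pm$ and $r_0=s_\pm$. Then $k_\pm(s_\pm)\le\eta$. By (5), $k_\pm\ge-9\Theta$ at both ends of $7I$. Extrapolating each affine function from the nearer end, we obtain $k_\pm\le6\eta+45\Theta$ on $5I$.

Finally, for $r=(1-\theta)s_-+\theta s_+$, convexity of the squared norm gives

$$U(r)-\bar U(r)\le(1-\theta)k_-(r)+\theta k_+(r).$$

Hence $\Delta\le6\eta+46\Theta$ on $5I$. □

### 3.2 Complexity of the explicit scheme

Divide $[a,b]$ into $\lceil8b/a+\varepsilon^{-1/4}\rceil$ equal *initial intervals*. Their length is at most $a/8$. An initial interval $I$ has left end $s_I$ and tolerance $\eta_I=\varepsilon\min_I\omega$. Its subintervals inherit this tolerance. An interval $I$ with tolerance $\eta$ is processed as follows.

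1. At each of the four ends $r$ of $3I$ and $5I$, use Lemma 2.2 to find $z_r\in C$ with $\Psi_r(z_r)-\Phi(r)\le\eta/70$.
2. Form the chord on $5I$ from the two outer points, and compute
$$B_I=5\max\{U(r)-\Psi_r(z_r)+\eta/70:\ r\text{ is an end of }3I\}.$$
3. If $B_I\le\eta$, output $\hat x_t=y(t)$ for $t\in I$. Otherwise process both halves of $I$, starting their solves from the points $y(r)$ with the bound $B=B_I$.

For initial intervals, the solves start from $x_0=P_C0$ with the bound $B_0=2b^2\|\nabla f(x_0)\|^2$. This bound is valid by Lemma 2.1.

**Theorem 3.2** *Let $H$ be any real Hilbert space and let $P\in\mathcal P_L$. The scheme stops, its output satisfies (2), and its number of calls $N_\varepsilon^*(P)$ satisfies*

$$N_\varepsilon^*(P)\le c\sum_{I\ \mathrm{initial}}\sqrt{Ls_I}\left(\frac{\tau(9I)}{\sqrt{\eta_I}}+1+\log_+\frac{B_0}{\eta_I}\right).\tag{6}$$

*Moreover,*

$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\ \sqrt\varepsilon\sup_{\tilde P\in\mathcal U_\delta(P)}N_\varepsilon^*(\tilde P)\le c\Lambda(P).\tag{7}$$

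*Proof* (1°) *Correctness.* At the ends of $3I$ we have

$$\Delta(r)\le U(r)-\Psi_r(z_r)+\eta/70\le\Delta(r)+\eta/70 .$$

Proposition 3.2 therefore gives

$$\max_{3I}\Delta\le B_I\le\eta/2+60\tau(9I)^2 .\tag{8}$$

So every accepted chord satisfies (2). Each half $I'$ of $I$ has $5I'\subset3I$. By (1) and (8), the bound $B_I$ is valid for its starting points.

(2°) *The cost below one initial interval $I_0$.* Put $q_I=120\tau(9I)^2/\eta$ and $q=q_{I_0}$. If $I$ is bisected, then (8) gives $q_I>1$ and $B_I\le q_I\eta$. The solves for its two halves therefore cost at most $c\sqrt{Ls_{I_0}}(1+\log q_I)$ calls.

At depth $k$, the intervals $9I$ lie in $9I_0$ and fall into nine families with disjoint interiors. By (4),

$$\sum_{\text{depth }k}q_I\le9\cdot2^{-k}q .$$

In particular, the scheme stops. For $z\ge1$ we have $1+\log z\le\min\{z,4z^{1/4}\}$. Hölder's inequality now gives

$$\sum_{I\ \mathrm{bisected}}(1+\log q_I)\le\sum_{k\ge0}\min\big\{9\cdot2^{-k}q,\ 4\cdot2^{k/2}(9q)^{1/4}\big\}\le c\sqrt q ,$$

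where the last step splits the sum at $2^k=\sqrt q$. Adding the initial solves proves (6).

(3°) *Uniformity.* Fix a partition of $[a,b]$ into equal intervals $J_i$ of length at most $a/2$. Put $\Omega_i^2=L\max J_i/\min_{3J_i}\omega$. Assign each initial interval to some $J_i$ containing its left end.

For small $\varepsilon$, every $I$ assigned to $J_i$ has $9I\subset3J_i$. By (4), these intervals satisfy $\sum\tilde\tau(9I)\le9\tilde\tau(3J_i)$ for every problem $\tilde P$. By Lemma 2.4, for small $\delta$ the remaining terms of (6) total $O(\varepsilon^{-1/4}\log\varepsilon^{-1})$, uniformly on $\mathcal U_\delta(P)$. The same lemma gives $\tilde\tau(3J_i)\to\tau(3J_i)$ uniformly as $\delta\to0$. The left side of (7) is thus at most $c\sum_i\Omega_i\tau(3J_i)$.

The ratios $\tau(J)/|J|$ are bounded for $J\subset[a/2,2b]$. They tend to $v(t)$ when $J\ni t$ shrinks to a point where $x$ is differentiable. By dominated convergence, $\sum_i\Omega_i\tau(3J_i)\to3\Lambda(P)$ as the mesh tends to zero. □

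### 3.3 Optimality at every problem

We first show that separated parameter values can be made to require separate work.

**Proposition 3.3** *Let $H$ be infinite-dimensional and let $M\ge2$. For $1\le i\le M$, let $t_i\ge1$, $\gamma_i>0$ and $y_i,\nu_i\in H$. Let $\ell_i$ be an affine function with gradient $h_i=-\nu_i-y_i/t_i$, and put $p_i=y_i-h_i$. Let $V$ be the span of all the $y_i$ and $\nu_i$.*

*Let $\tilde C$ be closed and convex, and let $W:H\to(-\infty,\infty]$ be lower semicontinuous and convex with bounded domain. Assume that, for all $i$ and all $z\in V^\perp$ with $\|z\|^2\le t_i\gamma_i$:*

(a) *$\ell_j(p_i)\le\ell_i(p_i)-\gamma_i$ for $j\ne i$;*

(b) *$y_i+z\in\tilde C$, and $\langle\nu_i,x-y_i\rangle\le0$ for all $x\in\tilde C$;*

(c) *$W(p_i+z)\le\ell_i(p_i)-\gamma_i/2$.*

*Then there is a finite family of proper lower semicontinuous convex functions $G$ satisfying*

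$$W\le G\le\max\Big\{W,\ \max_i\big(\ell_i+\sqrt{\gamma_i}\,\|\cdot\|\big)\Big\}\tag{9}$$

*with the following property. Let $\tilde x_t$ be the path of $(\operatorname{env}G,\tilde C)$. Consider a deterministic method that knows $\tilde C$ and makes at most $\frac16\sum_i\sqrt{t_i}$ calls to $\operatorname{env}G$. For at least three quarters of the family, its output satisfies $\|\hat x_{t_i}-\tilde x_{t_i}\|^2\ge t_i\gamma_i/384$ for some $i$.*

*Proof* (1°) *The family.* Put $T_i=t_i+1$. Let $K_i$ be the largest integer with $4K_i(K_i-1)\le T_i$, and define $\beta_i>0$ by $\beta_i^2=\gamma_iK_i/(6T_i)$. Then

$$\sqrt{t_i}/3\le K_i\le t_i,\qquad K_i(K_i+1)\le T_i .$$

For each pair $(i,k)$ with $1\le k\le K_i$, take a system of $d$ orthonormal vectors in $V^\perp$, with different systems orthogonal. The integer $d$ is fixed below. Choose the vectors $u_{ik}$ independently and uniformly from their systems, and put

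$$\chi_{ik}=\ell_i+\beta_i\langle u_{ik},\cdot\rangle-4k\beta_i^2,\qquad W_0=\max_{i\ne j}\tfrac12(\ell_i+\ell_j),\qquad G=\max\Big\{W,W_0,\max_{i,k}\chi_{ik}\Big\}.$$

Inequality (9) is immediate. We call the functions $\chi_{ik}$ with a fixed $i$ the *$i$-th block*.

(2°) *The solution at $t_i$.* We omit the index $i$ from $t,T,K,\beta,\gamma$. The numbers

$$\pi_k=\frac1K+\frac{2(K+1)-4k}{T},\qquad 1\le k\le K,$$

sum to one and lie in $[1/(2K),3/(2K)]$. Put $\bar u=\sum_k\pi_ku_{ik}$. Then $\|T\beta\bar u\|^2\le T\gamma/4\le t\gamma$. At $p^*=p_i-T\beta\bar u$, all functions of the $i$-th block take the same value

$$\ell_i(p_i)-T\beta^2/K-2(K+1)\beta^2\ge\ell_i(p_i)-3T\beta^2/K=\ell_i(p_i)-\gamma/2 .$$

By (a) and (c), this value is $G(p^*)$. Hence $h_i+\beta\bar u\in\partial G(p^*)$. So the gradient of $\operatorname{env}G$ at $p^*+h_i+\beta\bar u=y_i-t\beta\bar u$ is $h_i+\beta\bar u$. By (b), this point satisfies the optimality condition with normal vector $\nu_i$. Therefore

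$$\tilde x_{t_i}=y_i-t\beta\bar u,\qquad |\langle u_{ik},\tilde x_{t_i}\rangle|\ge t\beta/(2K).\tag{10}$$

(3°) *A simulation.* Initially all the $u_{ik}$ are hidden. The *current function* is $G$ with each hidden vector replaced by zero. We answer a call at $x$ as follows.

- Compute the proximal point $q$ of $x$ for the current function, and let $i$ be the least index maximizing $\ell_i(q)$.
- Reveal the first hidden vector of block $i$, if there is one.
- Compute the proximal point $p$ of $x$ for the updated function, and answer with the value and gradient of its envelope.

Fix a ball centered at zero, of radius $R$, containing $\operatorname{dom}W$ and all the points $y_i+z$ in (b). Project the final outputs $\hat x_{t_i}$ onto this ball. This does not increase their errors.

Each point $q$, each point $p$ and each projected output lies in the ball and is determined by the vectors revealed before it is computed. Given those vectors, the hidden ones are still uniform. By Bessel's inequality, a hidden $u_{jl}$ has inner product larger than $\beta_j/4$ in modulus with such a point with probability at most $16R^2/(d\beta_j^2)$.

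The number of these events is bounded independently of $d$. Choose $d$ so that none occurs with probability at least $\frac34$. From now on we assume that none occurs.

(4°) *The simulated answers are the true ones.* Suppose that a call reveals $u=u_{ik}$. The old and updated functions differ by at most $\beta_i|\langle u,\cdot\rangle|$ on their common domain. Adding the strong convexity inequalities for the two proximal problems gives

$$\|p-q\|^2\le\beta_i\big(|\langle u,p\rangle|+|\langle u,q\rangle|\big)\le\beta_i\|p-q\|+\beta_i^2/2 .$$

Thus $\|p-q\|\le2\beta_i$ and $|\langle u,p\rangle|\le3\beta_i$.

We claim that $i$ maximizes $\ell_j(p)$ over $j$. This is clear if $\ell_i(p)>W_0(p)$. Otherwise both the old and the updated version of $\chi_{ik}$ are strictly below $W_0$ at $p$. The two functions then agree near $p$, so $p=q$, and the claim follows. If the call reveals nothing, then again $p=q$.

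Consequently $\ell_j(p)\le W_0(p)$ for every $j\ne i$. Each function with a hidden vector in such a block is strictly below $W_0$ at $p$, whether that vector is set to zero or not. In block $i$, for $l>k$, both versions of $\chi_{il}(p)$ are at most

$$\ell_i(p)-4(k+1)\beta_i^2+\beta_i^2/4<\chi_{ik}(p).$$

Thus $G$ agrees with the updated function near $p$. Hence $p=\operatorname{prox}_Gx$, and the answer is correct.

(5°) *The error.* At most $\frac12\sum_iK_i$ vectors are revealed, so some block $i$ keeps at least $K_i/2$ hidden vectors. By (10) and $K_i\le t_i$, the error at $t_i$ has a component of modulus at least $t_i\beta_i/(4K_i)$ along each of them. Its squared norm is therefore at least

$$\frac{t_i^2\beta_i^2}{32K_i}=\frac{t_i^2\gamma_i}{192T_i}\ge\frac{t_i\gamma_i}{384}.\qquad\square$$

**Theorem 3.3** *Let $H$ be infinite-dimensional, $P\in\mathcal P_{L/2}$ and $\delta>0$. Then*

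$$\liminf_{\varepsilon\to0}\sqrt\varepsilon\,N_\varepsilon(\mathcal U_\delta(P))\ge10^{-5}\Lambda(P).$$

*This remains true if the method is given $P$ and the perturbed constraint set for free, and is only required to achieve $\frac12\|\hat x_t-\tilde x_t\|^2\le\varepsilon\omega(t)$ on $[a,b]$.*

*Proof* Replace $f$, $t$ and $\omega$ by $f/L$, $Lt$ and $\omega(\cdot/L)$. This preserves the task and $\Lambda$, and gives an equivalent system of neighborhoods. We may thus assume that $L=1$, and also that $\Lambda=\Lambda(P)>0$.

(1°) *The source of the length.* By (3), there is $\star\in\{f,C\}$ such that the measure $\mathfrak m=\Omega v_\star\,dt$ gives $(a,b)$ mass at least $\Lambda/2$. Let $Z$ be the set of $t\in(a,b)$ at which $x$ and $g$ are differentiable, $v_\star(t)>0$, and $t$ is a Lebesgue point of $\Omega v_\star$.

If $\star=C$, we shrink $Z$. Proposition 3.1(i) shows that $n_t\ne0$ on $Z$. Let $(b_k)_{k\ge1}$ be an orthonormal basis of the closed span of the $n_t$, which is separable. For $t\in Z$, the power series $\sum_k z^k\langle n_t,b_k\rangle$ has at most countably many zeros in $(0,1)$. By Fubini's theorem, some vector $\sum_kz^kb_k$ is nonorthogonal to $n_t$ for almost every $t\in Z$. Normalize it, choose its sign, and discard part of $Z$. We obtain a unit vector $\xi$ and $\kappa>0$ with

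$$\langle n_t,\xi\rangle\ge\kappa\qquad(t\in Z).\tag{11}$$

In both cases we can keep $\mathfrak m(Z)\ge\Lambda/5$.

(2°) *An auxiliary problem.* In the plane, let $f^0(y)=\frac14\|y-(1,0)\|^2$. If $\star=f$, let $C^0=\mathbb R^2$. If $\star=C$, let $C^0$ be the unit disc centered at $(0,2)$. We mark the data of this problem with a superscript $0$.

Its path $x_t^0=P_{C^0}\big(\frac t{t+2},0\big)$ is injective, and $D^0_\star(s,t)>0$ for $s\ne t$. Fix a small $\mu>0$, to be specified in (5°), and put

$$\bar D_f=D_f+\mu^2D_f^0,\qquad \bar D_C=D_C+\mu^2D_C^0 .$$

(3°) *Separated parameters.* Put

$$\gamma(t)=800\varepsilon\,\omega(t)/t,\qquad r(t)=8\sqrt{t\gamma(t)}/v_\star(t).$$

For each $t\in Z$, the following two statements hold for all sufficiently small $\varepsilon$:

$$\min\{\bar D_\star(s,t),\bar D_\star(t,s)\}\ge8\max\{\gamma(s),\gamma(t)\}\quad\text{if }s\in[a,b],\ |s-t|\ge r(t);\tag{12}$$

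$$\mathfrak m\big([t-r(t),t+r(t)]\big)\le4r(t)\Omega(t)v_\star(t)=32\sqrt{800\,\varepsilon t}.\tag{13}$$

Indeed, on a fixed small neighborhood of $t$ we have $\gamma(s)\le2\gamma(t)$, and Proposition 3.1(i) bounds the left side of (12) below by $v_\star(t)^2(s-t)^2/(4t)\ge16\gamma(t)$. Outside that neighborhood, $\mu^2D_\star^0$ has a positive lower bound. Statement (13) follows from the Lebesgue point property.

Let $Z_\varepsilon$ be the set of $t\in Z$ for which both statements hold at every accuracy not exceeding $\varepsilon$. These sets increase to $Z$ as $\varepsilon\downarrow0$. So their outer $\mathfrak m$-measure is eventually at least $\Lambda/6$.

Choose a maximal subset $\{t_1,\dots,t_M\}\subset Z_\varepsilon$ satisfying $|t_i-t_j|\ge\min\{r(t_i),r(t_j)\}$ for $i\ne j$. It is finite because $v_\star$ is bounded. By maximality, the intervals in (13) centered at the $t_i$ cover $Z_\varepsilon$. With $\gamma_i=\gamma(t_i)$, we obtain

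$$\sum_i\sqrt{t_i}\ge\frac{\Lambda}{6\cdot906\sqrt\varepsilon},\qquad \bar D_\star(t_i,t_j)\ge8\max\{\gamma_i,\gamma_j\}\quad(i\ne j).\tag{14}$$

In particular, $M\ge2$ for small $\varepsilon$.

(4°) *The perturbed data.* Embed the auxiliary plane isometrically in $H$, orthogonally to all $x_{t_i}$ and $g_{t_i}$. Take orthonormal vectors $e_1,\dots,e_M$ orthogonal to these vectors and to the plane. Put

$$\bar x_i=x_{t_i}+\mu x^0_{t_i},\qquad \bar g_i=g_{t_i}+\mu g^0_{t_i},\qquad \bar n_i=n_{t_i}+\mu n^0_{t_i}.$$

If $\star=f$, set $\lambda_i=\phi_i=0$. If $\star=C$, set $\lambda_i=2\sqrt{t_i\gamma_i}$ and $\phi_i=\sqrt{\gamma_i/t_i}$. The terms along $e_i$ below serve to transfer separation from the constraint to the objective. Define

$$y_i=\bar x_i+\lambda_ie_i,\qquad \nu_i=\bar n_i-(\phi_i+\lambda_i/t_i)e_i,$$

$$\ell_i(p)=f(x_{t_i})+\mu^2f^0(x^0_{t_i})+\tfrac12\|\bar g_i\|^2+\langle\bar g_i,p-\bar x_i\rangle+\phi_i\langle e_i,p\rangle .$$

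The gradient of $\ell_i$ is $h_i=\bar g_i+\phi_ie_i=-\nu_i-y_i/t_i$. Put $p_i=y_i-h_i$. For $i\ne j$, direct calculation gives

$$\ell_i(p_i)-\ell_j(p_i)=\bar D_f(t_i,t_j)-\tfrac12\|\bar g_i-\bar g_j\|^2+\phi_i(\lambda_i-\phi_i),\tag{15}$$

$$\langle\nu_j,y_j-y_i\rangle=\bar D_C(t_i,t_j)-(\phi_j+\lambda_j/t_j)\lambda_j .\tag{16}$$

Lemma 2.3(ii), applied to $f$ and $f^0$, gives $\|\bar g_i-\bar g_j\|^2\le\bar D_f(t_i,t_j)$.

If $\star=f$, then (15) is at least $4\gamma_i$ by (14), and (16) is nonnegative. If $\star=C$, then

$$\phi_i(\lambda_i-\phi_i)=2\gamma_i-\gamma_i/t_i\ge\gamma_i,\qquad (\phi_j+\lambda_j/t_j)\lambda_j=6\gamma_j .$$

So in both cases (15) is at least $\gamma_i$ and (16) is nonnegative. In particular, condition (a) of Proposition 3.3 holds.

(5°) *The perturbed problems.* Write $f=\operatorname{env}F$ as in Lemma 2.3. Choose a closed ball $\mathbb B$ centered at zero that contains $P_Cx$ and $x-\nabla f(x)$ whenever $\|x\|\le1/\delta$. Let it also contain all points within distance $1$ of $\{x_t-g_t:t\in[a,b]\}$. Define

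$$\tilde C=\{x:\ d_C(x)\le\delta,\ \ \langle\nu_j,x-y_j\rangle\le0\text{ for all }j\}.$$

Let $W=F-\delta$ on $\mathbb B$ and $W=+\infty$ elsewhere.

The vectors $y_i,h_i,\nu_i$ differ from $x_{t_i},g_{t_i},n_{t_i}$ by $O(\mu+\sqrt\varepsilon)$. On $\mathbb B$, the function $\ell_i$ differs by the same order from the tangent of $F$ at $x_{t_i}-g_{t_i}$. The implied constants do not depend on $\mu$, $\varepsilon$ or $i$. We choose first $\mu$ and then $\varepsilon$ small enough for the following conclusions.

*Conditions (b) and (c) hold.* Condition (b) follows from the nonnegativity of (16) and from $d_C(y_i+z)=O(\mu+\sqrt\varepsilon)$. Condition (c) follows from $p_i+z\in\mathbb B$ and $F(p_i+z)=\ell_i(p_i)+O(\mu+\sqrt\varepsilon)$. Proposition 3.3 therefore supplies a family of functions $G$.

*The objectives are close to $f$.* By (9), $|G-F|\le\delta$ on $\mathbb B$, and $G=+\infty$ elsewhere. For $\|x\|\le1/\delta$, the point $\operatorname{prox}_Fx=x-\nabla f(x)$ lies in $\mathbb B$. Hence $|\operatorname{env}G(x)-f(x)|\le\delta$.

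*The constraint set is close to $C$.* Clearly $d_C\le d_{\tilde C}+\delta$. If $\star=f$, then $\nu_j=n_{t_j}$ and $C\subset\tilde C$. If $\star=C$ and $x\in C\cap\mathbb B$, then (1) and (11) give

$$\langle\nu_j,x-\delta\xi-y_j\rangle\le-\delta\kappa+O(\mu+\sqrt\varepsilon)\le0 ,$$

so $x-\delta\xi\in\tilde C$. In both cases, $d_{\tilde C}(x)\le d_C(x)+\delta$ for $\|x\|\le1/\delta$.

Thus every problem $(\operatorname{env}G,\tilde C)$ lies in $\mathcal U_\delta(P)$. Since $t_i\gamma_i/384>2\varepsilon\omega(t_i)$, each deterministic method with at most $\frac16\sum_i\sqrt{t_i}$ calls fails on at least three quarters of the family. By averaging, each randomized method with this budget fails with probability at least $\frac34$ on some member. The theorem follows from (14), because $36\cdot906<10^5$. □

**Remark 3.1** By (3), the quantity $v$ is determined by the curve $t\mapsto x_t$ alone. Two problems in $\mathcal P_{L/2}$ with the same path therefore have the same local complexity up to absolute constants, whether the path is bent by the objective or by the constraint.

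Euclidean length would not give the right answer. For an affine objective on a polyhedron, the path is piecewise affine and $v=0$ almost everywhere, so the limits in Theorem 3.1 vanish. For an affine objective on a ball, $v>0$ wherever the path moves along the sphere with $n_t\ne0$. If such an arc meets $(a,b)$, every neighborhood of the problem requires order $\varepsilon^{-1/2}$ calls.

## 4 Application to the split feasibility problem

Let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [15] asks for $x\in C$ with $Ax\in Q$. Its proximity function is

$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .$$

The gradient is $\|A\|^2$-Lipschitz [16]. A call to $f$ costs one application of each of $A$, $P_Q$ and $A^*$.

**Theorem 4.1** *Let $\|A\|^{-2}\le a<b$. As $\varepsilon\to0$, the scheme of Section 3.2 approximates the regularization path on $[a,b]$, with error $\varepsilon$ in $f_\alpha$, using at most*

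$$\big(c\|A\|\,\mathcal T+o(1)\big)\varepsilon^{-1/2}$$

*calls. Suppose in addition that a solution $x^\dagger$ satisfies the source condition $x^\dagger=P_C(-A^*w)$, where $w$ is normal to $Q$ at $Ax^\dagger$. Then $\mathcal T\le3\|A\|\|w\|$, independently of $a$ and $b$.*

*Proof* The first assertion is Theorem 3.2 with $L=\|A\|^2$ and $\omega(t)=t$.

For the second, we use the usual source condition argument (compare [17, Section 5.4]). Put $q_t=(I-P_Q)Ax_t$, so that $x_t=P_C(-tA^*q_t)$. Monotonicity of $P_C$ gives

$$0\le\langle Ax_t-Ax^\dagger,w-tq_t\rangle=\langle q_t,w-tq_t\rangle+\langle P_QAx_t-Ax^\dagger,w-tq_t\rangle .$$

The last term is nonpositive, because $w$ and $q_t$ are normal to $Q$ at $Ax^\dagger$ and $P_QAx_t$, respectively. Hence $\|q_t\|\le\|w\|/t$. By Proposition 3.1(ii),

$$\int_s^{2s}v\le\tau([s,2s])\le\sqrt{sf(x_s)}\le\|w\|/\sqrt{2s}.$$

Summing over $s=2^j\|A\|^{-2}$, $j\ge0$, gives $\mathcal T\le(1+\sqrt2)\|A\|\|w\|$. □

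**Remark 4.1** For $C=H_1$ and $Q=\{y\}$, formula (3) gives

$$\mathcal T=\int_a^b\sqrt t\,\big\|A(I+tA^*A)^{-2}A^*y\big\|\,dt ,$$

which is positive whenever $A^*y\ne0$. For this linear problem, Krylov methods solve all the shifted systems together [18], and $O(\log\varepsilon^{-1})$ operator applications suffice on a fixed interval.

Suppose that $H_1$ is infinite-dimensional and $A^*y\ne0$, and take $L=2\|A\|^2$. Theorem 3.3 shows that no method retains this speed on any neighborhood of the problem in $\mathcal P_L$. The hard neighbors are smooth convex problems and need not be split feasibility problems.
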